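# Regions of attraction of large-step gradient descent for low-rank matrix approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent with a constant step size $\eta$ for approximating an arbitrary matrix $M$ by a product $XY^T$ of arbitrary inner dimension $r$. Let $\theta$ be the larger of the squared spectral norms of the factors. Whenever $\eta(\theta+12\|M\|)<2$, one step does not increase the loss plus a fixed multiple of the squared imbalance, although the loss itself may grow. We deduce that almost every trajectory with $\eta\theta_0\le2(1-\varepsilon)$ converges to the set of global minimizers, provided that $\eta r\|M\|$ is below a constant that depends only on $\varepsilon$. The number $2$ is optimal. For $r=1$, we obtain the same conclusion when $\eta(\|x_0\|^2+\|y_0\|^2+14\|M\|)<4$.

## I. Introduction

Approximating a matrix $M$ by a product $XY^T$ is a basic model for the training of neural networks. Its gradient flow conserves the imbalance $X^TX-Y^TY$, which keeps all trajectories bounded. For rank-one factors, Mohammadi, Razaviyayn, and Jovanović [1] used this conservation law to reduce the flow to a symmetric problem and determine its regions of attraction. Their motivation was the gradient descent algorithm, and they left higher ranks open.

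Gradient descent does not conserve the imbalance. At large step sizes it need not decrease the loss either, a behavior that is common in practice [2], [3]. Both tools of the continuous-time analysis are then lost.

Convergence results for general ranks use small steps, either with small initialization [4], [5] or with bounds that force the loss to decrease [6], [7]. For large steps, Wang, Chen, Zhao, and Tao [8] proved convergence for scalar targets and for rank-one approximation of a multiple of the identity. For general matrices, they described the limit under the assumption that the iteration converges. Liang and Montúfar [9] found the exact convergence region for scalar targets. Moon [10] constructed Lyapunov certificates for rank-one factors and special targets, and MacDonald and Vidal [11] analyzed large steps near a manifold of flat minima. We are not aware of a non-local convergence theorem for general matrices and ranks in the regime where the loss can increase.

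In this paper, we prove such a theorem. For every $M$ and $r$, almost every trajectory with

$$\eta\;\le\;\min\left\{\frac{2(1-\varepsilon)}{\max\{\|X_0\|^2,\|Y_0\|^2\}},\;\frac{c_\varepsilon}{r\|M\|}\right\}\tag{1}$$

converges to the set of global minimizers. Here all norms are spectral, and $c_\varepsilon>0$ depends only on $\varepsilon$. The number $2$ cannot be increased. For square problems with tall Gaussian factors that are large relative to $M$, it gives the asymptotic boundary between convergence and divergence. We do not claim that the second term in (1) is optimal.

The main tool is the function

$$V(X,Y):=\tfrac12\|XY^T-M\|_F^2+\tfrac14\|X^TX-Y^TY\|_F^2.\tag{2}$$

Penalties of this form are often added to the loss to make an algorithm easier to analyze [12]. We show that (2) is a Lyapunov function for the *unpenalized* algorithm on an explicit spectral-norm ball.

Section II sets up the problem and treats the equilibrium points. Section III covers rank one. Section IV establishes the Lyapunov inequality for general rank, proves convergence under (1), and shows that the number $2$ is sharp.

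## II. Problem formulation

### A. Low-rank matrix approximation problem

For $M\in\mathbb R^{m\times n}$, consider

$$\underset{X,\,Y}{\text{minimize}}\quad f(X,Y):=\tfrac12\|XY^T-M\|_F^2\tag{P}$$

over $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{n\times r}$, together with the iteration

$$X^+=X+\eta(M-XY^T)Y,\qquad Y^+=Y+\eta(M-XY^T)^TX.\tag{GD}$$

We make no assumption on the rank of $M$ or on gaps between its singular values. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\Delta$ for the change in one step. We set

$$\sigma:=\|M\|,\qquad\theta:=\max\{\|X\|^2,\|Y\|^2\}.$$

*Definition 1:* A global minimizer of (P) is *flat* if $\|X\|^2+\|Y\|^2\le2/\eta$. A trajectory *converges to flat minimizers* if it is bounded and all of its limit points are flat global minimizers.

Replacing $(X,Y,M)$ by $(\sqrt\eta X,\sqrt\eta Y,\eta M)$ reduces (GD) to unit step size. **In all proofs and lemmas, we take $\eta=1$.** We use the notation

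$$E:=M-XY^T,\quad G_X:=EY,\quad G_Y:=E^TX,\quad\gamma^2:=\|G_X\|_F^2+\|G_Y\|_F^2,$$

$$A:=X^TX,\quad B:=Y^TY,\quad D:=A-B,\quad R:=XX^T,\quad Q:=YY^T,$$

and $N:=X^TEY=X^TG_X=G_Y^TY$. Thus $\gamma=\|\nabla f\|_F$. Since $MY=G_X+XB$ and $M^TX=G_Y+YA$, direct expansion gives

$$\Delta A=N+N^T+G_X^TG_X,\qquad\Delta D=G_X^TG_X-G_Y^TG_Y,\tag{3}$$

$$\Delta\langle M,XY^T\rangle=\gamma^2+\langle A+B,N\rangle+\langle M,G_XG_Y^T\rangle.\tag{4}$$

The last term in (4) has absolute value at most $\sigma\gamma^2/2$.

### B. Linearization around the equilibrium points

Let $\Gamma$ be the compact group of pairs of orthogonal matrices with $O_1MO_2^T=M$. It acts isometrically by $(X,Y)\mapsto(O_1X,O_2Y)$ and preserves $f$. Part 2) of the next lemma combines the known strict saddle property [13] with a stability bound of the type used in [8].

*Lemma 1:*

1) Equilibrium points with the same $A$ and $B$ lie in the same $\Gamma$-orbit.
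2) An equilibrium point with $0\preceq\nabla^2f\preceq2I$ is a flat global minimizer.

*Proof:* At an equilibrium point, $EY=0$ and $E^TX=0$. Hence $M$ is the direct sum of $XY^T$, acting between the ranges of $Y$ and $X$, and $E$, acting between their orthogonal complements.

If $(X',Y')$ is another equilibrium point with the same Gram matrices, then $X'=O_1X$ and $Y'=O_2Y$ for some orthogonal $O_1,O_2$. The two products have the same singular values, and therefore so do the two residuals. We can adjust $O_1,O_2$ on the complements so that $E'=O_1EO_2^T$. This proves 1).

The Hessian form in the direction $(\xi_X,\xi_Y)$ is

$$\|\xi_XY^T+X\xi_Y^T\|_F^2-2\langle E,\xi_X\xi_Y^T\rangle.$$

By the Eckart–Young theorem, a non-optimal equilibrium point has $\|E\|^2>\lambda_{\min}(AB)$. Let $u,v$ be leading singular vectors of $E$. In the direction $(up^T,vq^T)$, the form equals

$$p^TBp+q^TAq-2\|E\|\,p^Tq.$$

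If $A$ is singular, this is negative for $0\ne q\in\ker A$ and $p$ a small positive multiple of $q$. Otherwise, $q=\|E\|A^{-1}p$ gives $p^T(B-\|E\|^2A^{-1})p$, which is negative for some $p$. Thus $\nabla^2f\succeq0$ implies optimality.

Finally, let $u$ and $v$ be leading left singular vectors of $X$ and $Y$, respectively. Unless $X=Y=0$, the direction $(uv^TY,vu^TX)$ has Rayleigh quotient $\|X\|^2+\|Y\|^2$. This gives flatness. ■

The usual saddle avoidance argument [14] concerns trajectories that converge to a point. We need a version that only requires convergence of the Gram matrices.

*Lemma 2:* Let $\sigma<1$. Outside a null set of initial conditions, every trajectory for which $\gamma_k\to0$ and $A_k,B_k$ converge also converges to flat minimizers.

*Proof:* By Lemma 1, such a trajectory approaches a single $\Gamma$-orbit $\mathcal K$ of equilibrium points. Let $T$ be the map (GD), and let $J=I-\nabla^2f$ be its symmetric Jacobian. The spectrum of $J$ is constant on $\mathcal K$. It suffices to exclude orbits on which the spectral radius exceeds one.

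For such an orbit, choose $1<\alpha<\beta$ below the spectral radius so that no eigenvalue has modulus in $[\alpha,\beta]$. Near $\mathcal K$, the spectral projector $\Pi(Z)$ for the eigenvalues of modulus greater than $\beta$ is nonzero and continuous. In this proof, $|\cdot|$ is the Euclidean norm of the state-space.

Fix a small $\nu>0$. Choose $\delta>0$ and then a $\Gamma$-invariant open neighborhood $\mathcal N$ of $\mathcal K$ such that, for $Z\in\mathcal N$ and $|\xi|\le\delta$,

$$|T(Z+\xi)-T(Z)-J(Z)\xi|\le\nu|\xi|,\quad|T(Z)-Z|\le\nu\delta,\quad\|\Pi(T(Z))-\Pi(Z)\|\le\nu.$$

Take two trajectories that remain in $\mathcal N$. Let $\xi_k$ be their difference, and let $\Pi_k$ be the projector along the first one. Suppose that

$$0<|\xi_0|\le\delta,\qquad p:=|\Pi_0\xi_0|\ge|(I-\Pi_0)\xi_0|.\tag{5}$$

Then $|\Pi_1\xi_1|\ge(\beta-O(\nu))p$ and $|(I-\Pi_1)\xi_1|\le(\alpha+O(\nu))p$. Moreover,

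$$(\beta-1-O(\nu))\,p\le|\xi_1-\xi_0|\le2\nu\delta,$$

so $|\xi_1|=O(\nu\delta)$. For small $\nu$, condition (5) therefore holds at the next step, with $p$ increased by a factor of at least $\alpha$. Iterating gives a contradiction.

The Borel set of points whose trajectories remain in $\mathcal N$ thus misses a truncated solid cone at each of its points. It has no density points and is null. Countably many such neighborhoods cover all the orbits under consideration.

The polynomial $\det J$ is nonzero at the origin, where the eigenvalues of $J$ are at least $1-\sigma$. Hence $T$ is a local diffeomorphism outside a null set, and preimages of null sets are null. The initial conditions that are eventually trapped in one of these neighborhoods therefore form a null set. ■

## III. Gradient descent dynamics: rank-one case

For $r=1$, write $x,y$ for the factors and set $s:=\|x\|^2+\|y\|^2$. Consider

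$$F:=f+\tfrac18D^2=\tfrac18s^2-x^TMy+\tfrac12\|M\|_F^2.$$

Up to a constant, $F=\frac18\|zz^T-W\|_F^2$ with $z=(x,y)$ and $W=\begin{bmatrix}0&2M\\2M^T&0\end{bmatrix}$. This is the symmetric problem that [1] associates with zero imbalance. We show that it also controls (GD) when the imbalance is nonzero.

*Theorem 1:* Let $r=1$. For almost every initial condition with

$$\eta\left(\|x_0\|^2+\|y_0\|^2+14\sigma\right)<4,$$

the trajectory of (GD) converges to flat minimizers.

*Proof:* We have $\Delta s=4N+\gamma^2$. Together with (4), this gives

$$\Delta F=-\tfrac14(4-s)\gamma^2+\tfrac18(\Delta s)^2-G_X^TMG_Y.$$

Suppose that $s\le4$. Since $\gamma^2=G_X^TMy+G_Y^TM^Tx-sN$ and $2|N|\le\sqrt s\,\gamma$,

$$|\Delta s|\le\sqrt s\,\gamma\left(\tfrac12(4-s)+\sigma\right).$$

Using $s(4-s)\le4$ and $\sigma\le1/2$, we obtain

$$\Delta F\le-\tfrac18(4-s-10\sigma)\gamma^2.\tag{6}$$

Because $|x^TMy|\le\sigma s/2$, the inequality $F\le F_0$ implies $s\le s_0+4\sigma$. By induction, (6) holds at every step with a coefficient bounded away from zero. Hence $F_k$ converges and $\sum_k\g_k^2<\infty$, where $\g_k$ denotes $\gamma$ at step $k$.

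By (3), $D_k$ converges, and so does $f_k$. Since $AB=\|M\|_F^2-2f-2N$ and $N_k\to0$, the product $A_kB_k$ converges. Therefore $A_k$ and $B_k$ converge, and Lemma 2 applies. ■

## IV. Gradient descent dynamics: general case

We first show that (2) decreases on a spectral-norm ball. The sublevel sets of $V$ only control Frobenius norms, so they do not confine all the trajectories in (1). A second function, built from the nuclear norm of the residual, gives both confinement and convergence of the Gram matrices.

### A. A Lyapunov function for large step sizes

*Theorem 2:* For all $m,n,r$, and $M$, if $\eta(\theta+12\sigma)<2$, then

$$V(X^+,Y^+)\le V(X,Y)-\frac\eta4\big(2-\eta\theta-12\eta\sigma\big)\|\nabla f(X,Y)\|_F^2.\tag{7}$$

*Proof:* The terms $\|XY^T\|_F^2$ in (2) cancel, leaving

$$V=\tfrac14\|R\|_F^2+\tfrac14\|Q\|_F^2-\langle M,XY^T\rangle+\tfrac12\|M\|_F^2.$$

Let $K:=G_X^TG_X$. Expanding $\Delta R=G_XX^T+XG_X^T+G_XG_X^T$ yields

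$$\tfrac14\Delta\|R\|_F^2=\langle A,N\rangle+\tfrac12\|N\|_F^2+\tfrac12\|G_XX^T\|_F^2+\tfrac12\operatorname{tr}(N^2)+h_X,$$

where $h_X:=\operatorname{tr}(KN)+\frac14\operatorname{tr}(K^2)$. Define

$$t_X:=\tfrac12\|NX^T\|_F^2+\tfrac12\operatorname{tr}(AN^2)-\tfrac14\operatorname{tr}(ANAN),$$

$$q_X:=\|G_X\|_F^2-\tfrac12\|N\|_F^2-\tfrac12\|G_XX^T\|_F^2-\tfrac12\operatorname{tr}(N^2)+t_X.$$

Define $h_Y,t_Y,q_Y$ by interchanging $X$ and $Y$ and transposing $M$ and $N$. By (4),

$$-\Delta V=q_X+q_Y-(h_X+t_Y)-(h_Y+t_X)+\langle M,G_XG_Y^T\rangle.\tag{8}$$

We first bound the terms in parentheses. We have $K=L-BN$, where $L:=Y^TM^TG_X$. Since $K$ is symmetric, $\operatorname{tr}(KN)=\frac12\operatorname{tr}(K(N+N^T))$. Also,

$$t_Y=\tfrac12\operatorname{tr}(BNN^T)+\tfrac12\operatorname{tr}(BN^2)-\tfrac14\operatorname{tr}(BNBN).$$

After substituting for $K$, every term without $L$ cancels:

$$h_X+t_Y=\tfrac12\langle L,N\rangle+\tfrac12\operatorname{tr}\big(L(I-B)N\big)+\tfrac14\operatorname{tr}(L^2).$$

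Here $\|L\|_F\le\sqrt2\sigma\|G_X\|_F$, $\|N\|_F\le\sqrt2\|G_X\|_F$, and $\|I-B\|\le1$. Thus

$$h_X+t_Y\le(2\sigma+\sigma^2/2)\|G_X\|_F^2.$$

The symmetric estimate and $\sigma\le1$ turn (8) into

$$-\Delta V\ge q_X+q_Y-3\sigma\gamma^2.\tag{9}$$

It remains to bound $q_X$ from below. Use the singular vectors of $X$ as bases. Let $a_i$ be its squared singular values and let $g_{ij}$ be the entries of $G_X$, both extended by zeros. Then $N_{ij}=\sqrt{a_i}\,g_{ij}$ and

$$q_X=\sum_{i,j}\frac{1+(1-a_i)(1-a_j)}2\left(g_{ij}^2-\tfrac12\sqrt{a_ia_j}\,g_{ij}g_{ji}\right).$$

The weights are symmetric and nonnegative, so

$$q_X\ge\tfrac14\sum_{i,j}\big(1+(1-a_i)(1-a_j)\big)\big(2-\sqrt{a_ia_j}\big)g_{ij}^2.$$

For $0\le b\le a\le2$, we claim that

$$\big(1+(1-a)(1-b)\big)\big(2-\sqrt{ab}\big)\ge2-a.$$

This is immediate if $(1-a)(1-b)\ge0$. Otherwise $b<1<a$, and we write $a=1+t$. If $b\le1/2$, the two factors are at least $1-t$ and $1$. If $b>1/2$, both are at least $1-t/2$. This proves the claim.

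Hence $q_X\ge\frac14(2-\theta)\|G_X\|_F^2$. The same argument applies to $q_Y$, and (9) gives (7). ■

The loss does not satisfy such an inequality. Take $m=n=1$, $r=2$, $M=0$, $\eta=1$, $X=[\sqrt a\;\;\delta]$, and $Y=[\delta\;\;\sqrt a]$, with $1<a<2$. As $\delta\to0$, the ratio $f^+/f$ tends to $(2a-1)^2$, which can be arbitrarily close to nine.

### B. Separating the oscillatory part of the residual

In this subsection and the next, fix $\varepsilon\in(0,1/2]$ and consider a step from a point with

$$\theta\le2-\varepsilon,\qquad\sigma\le1.\tag{10}$$

The letter $C$ denotes constants that depend only on $\varepsilon$, and $O(\gamma^2)$ denotes a matrix with *nuclear* norm at most $C\gamma^2$. Under (10), the factors and the residual have spectral norms at most $C$ before and after the step. A product is $O(\gamma^2)$ if two of its factors have Frobenius norm at most $C\gamma$ and the others have spectral norm at most $C$.

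Expanding $E^+$ and $N^+=(X^+)^TE^+Y^+$, and using $EY=G_X$ and $E^TX=G_Y$, gives

$$E^+=E-RE-EQ+O(\gamma^2),\qquad N^+=N-AN-NB+O(\gamma^2).\tag{11}$$

In addition, $N$, $N^+$, $\Delta A$, and $\Delta B$ have Frobenius norms at most $C\gamma$.

The linear part of (11) amplifies a component only when an eigenvalue of $R$ and an eigenvalue of $Q$ sum to more than two. We remove these components with a cutoff. Let $\tau:=\varepsilon^2/32$. Let $\chi$ vanish on $[0,\tau/2]$, equal one on $[\tau,\infty)$, and be linear in between. Set

$$\hat E:=\chi(R)E\chi(Q),\qquad\tilde E:=E-\hat E,\qquad\tilde N:=X^T\tilde EY=N-\chi(A)N\chi(B).$$

For a singular value decomposition $\tilde E=\sum_is_iu_iv_i^T$, define

$$\omega:=\sum_is_i\left(\|X^Tu_i\|^2+\|Y^Tv_i\|^2\right).$$

It follows that

$$\|\tilde N\|_*\le\omega/2,\qquad\|\tilde EY\|_F^2\le\|\tilde E\|\,\omega.\tag{12}$$

*Lemma 3:* Under (10), $\|\hat E\|_F\le C\gamma$ and

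$$\|\tilde E^+\|_*\le\|\tilde E\|_*-\tfrac\varepsilon4\omega+C\gamma^2.$$

*Proof:* The function $\psi(t):=\chi(t)/t$, with $\psi(0):=0$, is bounded and Lipschitz. We have

$$\hat E=X\psi(A)N\psi(B)Y^T,$$

which proves the first claim.

For symmetric matrices, $\|h(A')-h(A)\|_F\le\operatorname{Lip}(h)\|A'-A\|_F$, as one sees by comparing entries between the two eigenbases. Thus $X\psi(A)$ and $Y\psi(B)$ change by at most $C\gamma$ in Frobenius norm. By (11), $\hat E^+=\hat E-R\hat E-\hat EQ+O(\gamma^2)$, and hence

$$\tilde E^+=(I-R)\tilde E(I-Q)-X\tilde NY^T+O(\gamma^2).$$

Condition (10) gives $(I-R)^2\preceq I-\varepsilon R$ and $(I-Q)^2\preceq I-\varepsilon Q$. Therefore

$$\|(I-R)\tilde E(I-Q)\|_*\le\sum_i\frac{s_i}2\left(\|(I-R)u_i\|^2+\|(I-Q)v_i\|^2\right)\le\|\tilde E\|_*-\tfrac\varepsilon2\omega.$$

Let $\Pi_A,\Pi_B$ be the spectral projectors of $A,B$ for $[0,\tau]$. By the choice of $\chi$,

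$$\tilde N=\Pi_A\tilde N+(I-\Pi_A)\tilde N\Pi_B.$$

Since $\|X\Pi_A\|,\|Y\Pi_B\|\le\sqrt\tau$, we obtain $\|X\tilde NY^T\|_*\le2\sqrt{2\tau}\,\|\tilde N\|_*\le\varepsilon\omega/4$. ■

*Lemma 4:* If a trajectory satisfies $\sup_k\theta_k+12\sigma<2$, then $\gamma_k\to0$ and $A_k,B_k$ converge.

*Proof:* Condition (10) holds along the trajectory for some $\varepsilon$. Theorem 2 gives $\sum_k\gamma_k^2<\infty$. Lemma 3 and (12) then give $\sum_k\|\tilde N_k\|_*<\infty$. Define

$$\Theta:=\int_0^\infty e^{-tA}\chi(A)\,N\,\chi(B)e^{-tB}\,dt,$$

so that $A\Theta+\Theta B=N-\tilde N$. The supremum and Lipschitz constant of $a\mapsto e^{-ta}\chi(a)$ are at most $C(1+t)e^{-t\tau/2}$. Applying (11) under the integral gives

$$\Delta\Theta=-(N-\tilde N)+O(\gamma^2).$$

By (3),

$$\Delta(A+\Theta+\Theta^T)=\tilde N+\tilde N^T+O(\gamma^2),$$

which is absolutely summable. Since $\|\Theta_k\|_F\le C\gamma_k\to0$, the sequence $A_k$ converges. By (3), so does $D_k$, and hence $B_k$. ■

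### C. Growth of the spectral norms

The next lemma shows that the factors can grow only by a multiple of $\sigma$ times the quantities dissipated in Theorem 2 and Lemma 3.

*Lemma 5:* There are positive constants $c,C_0,C$, depending only on $\varepsilon$, with the following property. Let $\kappa:=C_0\sigma^2$ and

$$\Phi:=\max\{1,\ \|X\|^2,\ \lambda_{\max}(D)+\kappa\}.$$

If (10) holds and $\sigma\le c$, then

$$\Phi^+\le\Phi+C\sigma(\omega+\gamma^2).\tag{13}$$

*Proof:* We have $\Delta R=EM^T+ME^T-E(2I-Q)E^T$. For every unit vector $u$,

$$u^T(\Delta R)u\le2\sigma\|E^Tu\|-\varepsilon\|E^Tu\|^2\le\sigma^2/\varepsilon.\tag{14}$$

Let $d:=\lambda_{\max}(D^+)$.

*Step 1: Reduction to the imbalance.* Suppose that $a:=\|X^+\|^2>\max\{1,\|X\|^2\}$, and let $u$ be a unit vector with $R^+u=au$. The left-hand side of (14) is positive, so $\|E^Tu\|\le2\sigma/\varepsilon$. The vector $w:=(X^+)^Tu$ satisfies $\|w\|^2=a>1$, $A^+w=aw$, and

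$$Yw=M^Tu-(I-Q)E^Tu,\qquad Y^+w=(I-E^TE)Yw+aE^Tu.$$

Thus $\|Y^+w\|^2\le C_0\sigma^2$ for a suitable $C_0$, which we now fix. Testing $D^+$ on $w$ gives $a\le d+\kappa$. In all cases, therefore,

$$\Phi^+\le\max\{\Phi,\ d+\kappa\}.$$

We may assume that $d+\kappa>\Phi$. Then $d>\lambda_{\max}(D)$, and $d\ge1/2$ if $c$ is small.

*Step 2: Large gradient.* If $\gamma^2\ge\sigma$, then (14) gives

$$d+\kappa\le\|X\|^2+\sigma^2/\varepsilon+\kappa\le\Phi+C\sigma\gamma^2.$$

*Step 3: Small gradient.* Let $\gamma^2<\sigma$. If $E\ne0$, its leading singular vectors $u,v$ satisfy

$$\|E\|-\sigma\le|u^TXY^Tv|\le\tfrac12\left(\|X^Tu\|^2+\|Y^Tv\|^2\right)\le\frac{\gamma^2}{2\|E\|^2}.$$

Consequently,

$$\|E\|\le2\sigma\quad\text{or}\quad\|E\|^3\le\gamma^2,\tag{15}$$

and in both cases $\|E\|\le2\sigma^{1/3}$.

Let $p$ be a unit vector with $D^+p=dp$, and put $y:=Yp$. By (3),

$$0<d-\lambda_{\max}(D)\le\|Ey\|^2-\|G_Yp\|^2.\tag{16}$$

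In particular, $\|G_Yp\|\le\|Ey\|$ and $\|(\Delta D)p\|\le C\|Ey\|$. Multiplying the eigenvalue equation by $Y$ gives

$$(dI+Q)y=M^TXp-G_Yp+Y(\Delta D)p.$$

Hence $\|y\|/2\le\sqrt2\sigma+C\|E\|\|y\|$. For small $c$, this implies $\|y\|\le6\sigma$.

By (16), $d+\kappa-\Phi\le\|Ey\|^2$. If $\|E\|>2\sigma$, then (15) gives

$$\|Ey\|^2\le36\sigma^2\|E\|^2\le18\sigma\gamma^2.$$

If $\|E\|\le2\sigma$, then $\|\tilde E\|\le4\sigma$. In this case, (12) and Lemma 3 give

$$\|Ey\|^2\le2\|\tilde EY\|_F^2+2\|\hat E\|^2\|y\|^2\le8\sigma\omega+C\sigma^2\gamma^2.$$

Both bounds imply (13). ■

### D. Regions of attraction

We now combine these estimates. Let $\mu$ be the Frobenius norm of a best approximation of $M$ with rank at most $r$.

*Theorem 3:* For every $\varepsilon\in(0,1/2]$, there is $c_\varepsilon>0$ such that the following holds for all $m,n,r,M$, and $\eta>0$. The trajectory of (GD) converges to flat minimizers from almost every initial condition that satisfies either of these conditions:

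1) $\eta\max\{\|X_0\|^2,\|Y_0\|^2\}\le2(1-\varepsilon)$ and $\eta r\sigma\le c_\varepsilon$;
2) $\eta\Big(\big(\|X_0^TX_0\|_F^2+\|Y_0^TY_0\|_F^2\big)^{1/2}+15\mu\Big)<2$.

*Proof:* By Lemmas 2 and 4, it suffices to show that $\sup_k\theta_k+12\sigma<2$.

Under condition 1), take $c_\varepsilon\le\min\{c,\varepsilon/24\}$, with $c$ from Lemma 5. We prove by induction that $\theta_k\le2-\varepsilon$. Suppose that this holds through step $k$. For $j\le k+1$, the matrices $A_j$, $B_j$, $X_jY_j^T$, and $\hat E_j$ have rank at most $r$ and spectral norm at most $C$. Therefore

$$\left|V_j-\tfrac12\|M\|_F^2\right|\le Cr,\qquad\big|\|\tilde E_j\|_*-\|M\|_*\big|\le Cr.$$

Theorem 2 gives $\Delta V_j\le-\varepsilon\gamma_j^2/8$ for $j\le k$. Summing this inequality and then the one in Lemma 3 yields

$$\sum_{j=0}^k(\gamma_j^2+\omega_j)\le Cr.$$

Since $D_0\preceq A_0$, we have $\Phi_0\le2-2\varepsilon+C_0\sigma^2$. Lemma 5 now gives

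$$\|X_{k+1}\|^2\le\Phi_{k+1}\le2-2\varepsilon+C_0\sigma^2+Cr\sigma.$$

The constants do not depend on $k$, so the right-hand side is at most $2-\varepsilon$ when $c_\varepsilon$ is small. Interchanging the factors gives the same bound for $Y_{k+1}$ and completes the induction.

Under condition 2), let $t:=(\|A\|_F^2+\|B\|_F^2)^{1/2}$. Since $XY^T$ has rank at most $r$ and $\|XY^T\|_F^2\le t^2/2$,

$$\left|V-\tfrac12\|M\|_F^2-\tfrac14t^2\right|\le\mu t/\sqrt2.$$

Thus $V\le V_0$ implies $t\le t_0+2\sqrt2\mu$, and hence $\theta+12\sigma\le t_0+15\mu<2$. By Theorem 2 and induction, this holds at every step. ■

In particular, $X_kY_k^T$ converges whenever the best approximation is unique. If the leading $r+1$ singular values of $M$ are distinct, the $\Gamma$-orbit of a minimizer is finite. The factors themselves then converge, because their increments tend to zero.

Condition 1) allows $\|X_0\|^2+\|Y_0\|^2$ to be close to $4/\eta$, whereas the limiting value is at most $2/\eta$. The theorem therefore covers trajectories that start near a sharp minimizer, leave it, and settle near flatter ones.

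We next show that the number $2$ in condition 1) is optimal.

*Theorem 4:* If the smallest eigenvalues of $X_0^TX_0$ and $Y_0^TY_0$ both exceed $2/\eta+\sigma$, then $f(X_k,Y_k)\to\infty$.

*Proof:* Suppose that $A,B\succeq aI$ with $a>2+\sigma$. For a unit vector $v$, put $w:=(B-I)v$. Then $\|w\|\ge a-1$ and $\|Yv\|\le\sqrt a\,\|w\|/(a-1)$. Hence

$$\|X^+v\|=\|MYv-Xw\|\ge\sqrt a\,(a-1-\sigma).$$

The same estimate holds for $Y^+$. The common lower bound on $A$ and $B$ grows at least geometrically, and $\|XY^T\|\ge a$. ■

As $\eta\sigma\to0$, Theorem 4 also shows that the number $4$ in Theorem 1 is optimal. The two sides of the threshold meet for Gaussian initialization.

*Corollary 1:* Consider a sequence of problems with $m=n\to\infty$. Let the entries of $X_0,Y_0$ be independent $\mathcal N(0,\alpha^2)$ variables, and suppose that

$$r/n\to0,\qquad r\sigma/(n\alpha^2)\to0.$$

Set $\eta=t/(n\alpha^2)$ for a fixed $t>0$. With probability tending to one, (GD) converges to flat minimizers if $t<2$, and its loss diverges if $t>2$.

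*Proof:* For $r\le n$, the singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ [15]. Taking $u=n^{1/4}$ shows that all eigenvalues of $\eta A_0$ and $\eta B_0$ converge uniformly to $t$ in probability. Theorems 3 and 4 give the result. ■

In this setting, the Rayleigh quotient of the initial Hessian in the direction $(X_0,Y_0)$ is asymptotic to $3n\alpha^2$. The classical requirement $\eta\|\nabla^2f\|<2$ therefore already fails for $t>2/3$.

## V. Concluding remarks

The imbalance that is conserved by gradient flow supplies a Lyapunov function for gradient descent at large step sizes. For arbitrary matrices and ranks, we have used it to prove almost everywhere convergence to the set of global minimizers from a spectral-norm ball. The radius of this ball is asymptotically optimal as $\eta r\|M\|\to0$.

The Lyapunov inequality is free of dimensional factors, and the factor $r$ enters only in the confinement argument. We do not know whether it can be removed. Rates of convergence to the optimal value, and problems with incomplete data, are not addressed here.
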